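# On the Complexity of Minimum Weight Triangulation for Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two kinds of lower bounds for the Euclidean minimum weight triangulation of a convex $n$-vertex polygon. First, unless the Orthogonal Vectors hypothesis fails, the problem cannot be solved in time $O(n^c)$ for any $c<2$. This holds even for arbitrarily flat polygons whose vertices lie on a parabola and have $O(\log n)$-bit integer coordinates, although the limiting case of height zero takes only $O(n\log n)$ time. For algorithms that accept longer coordinates with overhead polynomial in their length, it suffices to assume that the satisfiability of general Boolean formulas requires essentially exhaustive search. Second, without any hypothesis, every circuit of minimum and addition gates that computes the minimum weight of all convex $n$-gons from their pairwise distances has $\Omega(n^3)$ gates. Thus the dynamic program of Gilbert and Klincsek is optimal in this model.

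**Key Words.** Minimum weight triangulation, Convex polygon, Alphabetic tree, Fine-grained reduction, Dynamic programming, Lower bound.

## 1. Introduction and Preliminaries.

Let $P$ be a convex polygon with no three vertices on a line. A *triangulation* of $P$ is a maximal set $T$ of noncrossing diagonals, and $|T|$ is the sum of their Euclidean lengths. A *minimum weight triangulation* (MWT) minimizes $|T|$, and $\mathrm M(P)$ denotes the minimum.

For general point sets the MWT problem is NP-hard [18]. For polygons, Gilbert [7] and Klincsek [12] solved it by dynamic programming in time $O(n^3)$. Convexity makes approximation much cheaper. Levcopoulos and Lingas [16] proved that the greedy triangulation of a convex polygon satisfies

$$|\mathrm{GT}(P)|=O(\mathrm M(P)),$$

and Levcopoulos and Krznaric [15] obtained any fixed ratio $1+\varepsilon$ in linear time. It is an old question whether convexity also helps exact computation (see [6, Problem 2]). It does happen that the same recurrence can be evaluated far faster: when a triangle weighs the product of its vertex weights, $O(n\log n)$ time suffices [8].

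Our starting point is the class of flat polygons studied in Section 3 of [16]. A convex polygon is *$q$-bent* if it lies in the disk that has one of its sides, the *base*, as a diameter, and its two angles at the base sum to at most $2q$ degrees. Levcopoulos and Lingas analyze such polygons by replacing each diagonal with its horizontal projection. Minimizing the total horizontal length is the optimal alphabetic tree problem (see also [17]), which is solvable in time $O(n\log n)$ [9], [13]. One might therefore expect very flat polygons to be easy. We show that the choice among triangulations of equal horizontal length is already hard.

To *estimate* $\mathrm M(P)$, for a polygon with integer coordinates, will mean to compute it with additive error at most 1. An MWT yields an estimate after $O(n)$ approximate square roots. Our lower bounds concern estimation, so they do not depend on the difficulty of comparing sums of radicals.

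The *Orthogonal Vectors* (OV) problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each list. The *OV hypothesis* states that this cannot be decided in time $N^c d^{O(1)}$ for any $c<2$. For $d\le N$, we reduce OV to estimating $\mathrm M(P)$ for a single polygon with

$$O(dN)\ \text{vertices and }O(\log N)\text{-bit coordinates.}$$

The vertices lie on a parabola, and the polygon can be made $q$-bent for any fixed $q>0$. Hence the OV hypothesis excludes time $O(n^c)$ for every $c<2$. It also excludes approximation schemes with running time $n^c\log^{O(1)}(1/\varepsilon)$. The same reduction applies to the minimum weight triangle problem with weight matrices given in a factored form.

With longer coordinates we can encode an arbitrary Boolean formula. An estimation algorithm taking time $n^c b^{O(1)}$ on $b$-bit coordinates would decide the satisfiability of formulas with $\nu$ variables and size $s$ in time $2^{c\nu/2}s^{O(1)}$.

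Several hardness hypotheses were refuted, or reported refuted, in 2026. They include those for all-pairs shortest paths and 3SUM [5], and the bounded-width form of the Strong Exponential Time Hypothesis (see [14]). We use none of these. The hypothesis that CNF formulas of *unrestricted* width admit no $(2-\varepsilon)^\nu s^{O(1)}$-time satisfiability algorithm is not known to fail [14], and it implies both of our assumptions.

Our last result is unconditional. A *$(\min,+)$-circuit* takes the distances between the vertices, and possibly real constants, as inputs. Each gate computes the minimum or the sum of two earlier values. The Gilbert–Klincsek recurrence is such a circuit with $O(n^3)$ gates. We prove that

$$\Omega(n^3)\ \text{additions}$$

are necessary, although the circuit only has to be correct on the distances of convex polygons.

Some restriction of the model is needed for a cubic bound. Valiant's method [20], [22] reduces the recurrence to $(\min,+)$ matrix products. By the algorithm of Alman and Vassilevska Williams [5], $\mathrm M(P)$ can therefore be estimated in time $n^{2.9995+o(1)}$ when the coordinates have $O(\log n)$ bits. We do not determine the exponent for unrestricted algorithms.

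The closest earlier hardness results that we know of are those of Alman, Turok, Yu, and Zhang [4]. They treat the triangulation recurrence with abstract triangle weights, which the reduction is free to choose. Likewise, the circuit lower bounds of Kerr [11] and of Jerrum and Snir [10] concern inputs that vary independently. We know of no earlier conditional lower bound, and no earlier cubic circuit bound, for Euclidean weights on convex polygons.

Section 2 expands the length of a triangulation of a flat polygon to second order. Section 3 uses the second-order term to encode a class of integer quadratic programs. Section 4 shows that these programs can impose linear constraints. Section 5 gives the reductions, and Section 6 the circuit bound.

## 2. An MWT of a Flat Polygon Breaks Ties Among Optimal Alphabetic Trees.

Let $P=(v_0,\dots,v_n)$ have base $v_0v_n$. We call $v_{i-1}v_i$ the $i$th *link*. The sides of $P$ and the diagonals of a triangulation $T$ form a binary tree, whose root is the base and whose leaves are the links. If link $i$ has depth $d_i$, then exactly $d_i-1$ diagonals pass over it.

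A *dyadic interval* is an interval obtained from $[0,1]$ by repeated bisection. Assign $[0,1]$ to the root, and the two halves of a node's interval to its children. This identifies the triangulations with the partitions of $[0,1]$ into $n$ dyadic intervals, called *cells*. Link $i$ receives the $i$th cell, of size $2^{-d_i}$. The diagonals correspond to the dyadic intervals, other than $[0,1]$, that are unions of at least two cells.

**Definition 2.1.** A *priced chain* consists of abscissas $0=x_0<\dots<x_n=1$ and real *prices* $c_1,\dots,c_n$. The *width* of link $i$ is $w_i=x_i-x_{i-1}$. For a triangulation $T$, put

$$H(T)=\sum_{v_iv_j\in T}(x_j-x_i)=\sum_i(d_i-1)w_i,$$

$$S(T)=\sum_i(d_i-1)c_i-\sum_{v_iv_j\in T}(x_j-x_i)^3,$$

where diagonals are written with $i<j$.

The first lemma produces a polygon in which $H$ is the primary objective and $S$ the secondary one.

**Lemma 2.1.** *There is an absolute constant $C\ge3$ with the following property. Let $G$ be an integer such that all $x_i$ are multiples of $1/G$ and $\sum|c_i|\le G$. Let $0<\eta\le1$ and $0<\varepsilon\le\eta/(CG^2)$. Choose $t_i$ within $\varepsilon^4$ of*

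$$x_i+\frac{\varepsilon^2}{6}\,(c_1+\dots+c_i-4x_i^3).$$

*Then the points $v_i=(t_i,\varepsilon t_i^2)$, in this order, form a convex polygon, and:*

(i) *every $T$ satisfies $\bigl||T|-H(T)-\varepsilon^2S(T)/6\bigr|\le\varepsilon^2\eta/6$;*

(ii) *if $H(T)>H(T')$, then $|T|\ge|T'|+1/(2G)$.*

**Proof.** We have $n\le G$ and $|t_i-x_i|=O(G\varepsilon^2)$, which is less than $1/(4G)$ for large $C$. Thus the $t_i$ increase, and the polygon is convex. For $i<j$,

$$|v_iv_j|=(t_j-t_i)\sqrt{1+\varepsilon^2(t_i+t_j)^2}
=t_j-t_i+\frac{\varepsilon^2}{2}(x_j-x_i)(x_i+x_j)^2+O(G\varepsilon^4).$$

By the identity $3(y-x)(x+y)^2=4(y^3-x^3)-(y-x)^3$, this equals

$$x_j-x_i+\frac{\varepsilon^2}{6}\Bigl(c_{i+1}+\dots+c_j-(x_j-x_i)^3\Bigr)+O(G\varepsilon^4).$$

Summing over $T$ gives a total error of $O(G^2\varepsilon^4)$, which proves (i). Distinct values of $H$ differ by at least $1/G$, while $|S(T)|\le2G^2$. Hence (ii) follows from (i). □

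All chords of this polygon have slope $O(\varepsilon)$. For any fixed $q>0$, it is therefore $q$-bent once $C$ is large enough. If $\varepsilon$ is a power of $1/2$ and the $t_i$ are multiples of $\varepsilon^4$, then scaling by $\varepsilon^{-9}$ makes all coordinates integers. We call the scaled polygon *parabolic*.

Say that a cell of size $s$ *fits* a link of width $w$ if $\frac23s\le w\le\frac43s$. A triangulation is *fitting* if each cell fits its link. The next lemma is the usual Lagrange multiplier argument for Kraft's equality.

**Lemma 2.2.** *If a fitting triangulation exists, then the triangulations minimizing $H$ are exactly the fitting ones.*

**Proof.** Since $\sum2^{-d_i}=\sum w_i=1$, we have

$$H(T)+\tfrac73=\sum_i\bigl(w_id_i+\tfrac43\,2^{-d_i}\bigr).$$

Raising $d$ by one changes $wd+\frac43 2^{-d}$ by $w-\frac23 2^{-d}$, and this change increases with $d$. Thus $d$ minimizes the expression over the integers exactly when $\frac23 2^{-d}\le w\le\frac43 2^{-d}$. A triangulation is fitting exactly when it minimizes every summand. □

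## 3. Flat Polygons Encode Quadratic Programs.

Call two numbers $X<Y$ *adjacent*, written $X\sim Y$, if $[X,Y]$ is a dyadic interval.

**Definition 3.1.** A *dyadic program* consists of a set $V\subset(0,1)$ of $m$ multiples of $2^{-h}$, called *sites*, and a power of two $R\ge2$. Each site $X$ has a positive integer $\rho_X$ and an integer-valued function $f_X$ on $I=\{-R/2,\dots,R/2\}$ whose second differences are at least 2. The objective, for $k\in I^V$, is

$$\Phi(k)=\sum_{X\sim Y}(Y-X)\,\rho_X\rho_Y\,k_Xk_Y+\sum_Xf_X(k_X).$$

Let $U$ be a given upper bound on all $\rho_X$ and $|f_X|$.

Fix such a program and an accuracy parameter $J\ge1$, and put $b=h+\log(mRUJ)$. We build a chain in which each fitting triangulation selects one vertex near each site.

Let $\tau$ be a small power of $1/2$. For each site, put $u_X=\tau\rho_X$, and let $\sigma_X$ be the power of two with

$$\tfrac23\sigma_X<u_X<\tfrac43\sigma_X.$$

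Both inequalities can be strict because $u_X$ is a dyadic rational. Put $r_X=2R\sigma_X$. If all $r_X\le2^{-h-2}$, then the intervals $[X-2r_X,X+2r_X]$ have disjoint interiors, and each consists of four dyadic intervals of size $r_X$. The *frame* is the coarsest dyadic partition having these $4m$ intervals among its cells. It has $O(m\log(1/\tau))$ cells. The *window* of $X$ is $[X-r_X,X+r_X]$.

Every frame cell outside the windows contributes one link to the chain. The window of $X$ contributes three groups of $R$ links each:

- a left group of links of width $\frac43\sigma_X$;
- a middle group of links of width $u_X$;
- a right group of links of width $\frac43\sigma_X$.

These links occupy the abscissas from $X-r'_X$ to $X+r'_X$, where

$$r'_X=\tfrac43R\sigma_X+\tfrac12Ru_X\in\bigl(\tfrac56r_X,\ r_X\bigr).$$

Every endpoint of a frame cell outside the closed windows is used as an abscissa without change. Thus the two links next to a window have width $2r_X-r'_X\in(r_X,\frac76r_X)$. Every other link outside the windows has the width of its frame cell.

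The number of links is $n=O(m(R+\log(1/\tau)))$. We can therefore fix $\tau=2^{-O(b)}$ so that

$$r_X\le2^{-h-2}\ \text{ for all }X,\qquad n(6\tau RU)^3\le3\tau^2/J.\tag{1}$$

A link in a left or right group fits two sizes, $\sigma_X$ and $2\sigma_X$. We call it *small* or *large* according to the size it receives. A middle link fits only $\sigma_X$. A link outside the windows fits only the size of its frame cell. The next lemma describes the freedom that remains.

**Lemma 3.1.** *In a fitting triangulation, each link outside the windows receives its frame cell, and the links of each window fill that window. If $\ell$ links of the left group of $X$ are large, then $R-\ell$ links of the right group are large. The point $X$ is then a cell endpoint, and the corresponding vertex has abscissa*

$$X+\tau\rho_Xk_X,\qquad\text{where }k_X=R/2-\ell.$$

*Conversely, each $k\in I^V$ arises from a fitting triangulation $T_k$, obtained by making the outermost $\ell$ and $R-\ell$ links of these groups large.*

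**Proof.** Proceed from left to right, and suppose that the links of the window of $X$ start at $X-r_X$. Their cells have total size between $3R\sigma_X=\frac32r_X$ and $5R\sigma_X=\frac52r_X$. The next cell has size $r_X$, so it starts at a multiple of $r_X$. The total size must therefore be $2r_X$, and exactly $R$ links of the window are large. The sizes of the following links are forced up to the next window, so the induction continues.

The left group ends at $X-(R-\ell)\sigma_X$. Hence $X$ is reached after $R-\ell$ middle links, at the vertex with abscissa

$$X-r'_X+\tfrac43R\sigma_X+(R-\ell)u_X=X+(R/2-\ell)u_X.$$

For the converse, both ends of the window are multiples of $2\sigma_X$. Placing the large cells at the two ends therefore makes all cells dyadic. □

We say that the vertex corresponding to $X$ is *selected*. The cubic term in $S$ couples the selected vertices of adjacent sites, and the prices supply the functions $f_X$.

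**Lemma 3.2.** *There are prices and a number $S_0$ such that, for all $k\in I^V$,*

$$|S(T_k)-S_0-6\tau^2\Phi(k)|\le3\tau^2/J,$$

*and every other fitting triangulation $T$ with the same vector $k$ satisfies*

$$S(T)\ge S_0+6\tau^2(\Phi(k)+1)-3\tau^2/J.$$

**Proof.** The interval of a diagonal of a fitting triangulation is either properly contained in half a window or is a union of frame cells. A diagonal of the first kind has horizontal length at most $2r_X\le6\tau RU$.

The intervals $[p,p']$ of the second kind are the same for all fitting triangulations. Put $z_p=\rho_pk_p$ if $p$ is a site, and $z_p=0$ otherwise. By Lemma 3.1, the diagonal has horizontal length $L+\tau(z_{p'}-z_p)$, where $L>0$ does not depend on the triangulation. If both ends are sites, then $L=p'-p$, and every adjacent pair of sites occurs in this way. The negative cube of the length is

$$-L^3-3L^2\tau(z_{p'}-z_p)-3L\tau^2(z_p^2+z_{p'}^2)+6L\tau^2z_pz_{p'}-\tau^3(z_{p'}-z_p)^3.$$

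The last term has absolute value at most $(\tau RU)^3$. By (1), the cubic part of $S(T)$ is therefore within $3\tau^2/J$ of a constant plus

$$6\tau^2\Bigl(\sum_{X\sim Y}(Y-X)z_Xz_Y-\sum_X\pi_X(k_X)\Bigr),\tag{2}$$

where each $\pi_X$ is an explicitly given convex quadratic polynomial.

For a site $X$ and $0\le\ell\le R$, define

$$\varphi(\ell)=(f_X+\pi_X)(R/2-\ell)-\binom{R-\ell+1}{2}.$$

The second differences of $\varphi$ are at least 1. Number the links of the left group, and those of the right group, from the outside inward. Give the $j$th left link the price $-6\tau^2(\varphi(j)-\varphi(j-1))$, and the $j$th right link the price $-6\tau^2j$. All other prices are zero.

Making a link large lowers its depth by one, and so subtracts its price. Within either group, the amount added in this way grows by at least $6\tau^2$ from each link to the next. Relative to the depths of small links, the outermost choice adds

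$$6\tau^2\Bigl(\varphi(\ell)-\varphi(0)+\binom{R-\ell+1}{2}\Bigr)=6\tau^2\bigl((f_X+\pi_X)(k_X)-\varphi(0)\bigr).$$

Any other choice with the same $\ell$ adds at least $6\tau^2$ more. Adding these amounts to (2) proves the lemma. □

**Theorem 3.1.** *Given a dyadic program and $J$, one can construct a parabolic polygon $P$ with $n=O(m(R+b))$ links and $O(b)$-bit coordinates, and rationals $A$ and $B\ge J$, such that:*

(i) *$\bigl||T_k|-A-B\Phi(k)\bigr|\le B/J$ for every $k\in I^V$;*

(ii) *every other triangulation has length at least $A+B(\min\Phi+1)-B/J$.*

*The construction takes time $nb^{O(1)}$. For a given bound $U$, the number $n$ and the triangulations $T_k$ do not depend on the functions $f_X$.*

**Proof.** Apply Lemma 2.1 to the priced chain, with $\eta=3\tau^2/J$. We can take $G=2^{O(b)}$ and $\varepsilon=2^{-O(b)}$. Before scaling, put

$$A=\min H+\varepsilon^2S_0/6,\qquad B=\varepsilon^2\tau^2.$$

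For fitting triangulations, (i) and (ii) follow from Lemmas 2.1(i), 2.2, and 3.2. By Lemmas 2.1(ii) and 2.2, any other triangulation is longer than every $T_k$ by at least $1/(2G)\ge B$.

Now scale $P$, $A$, and $B$ by $\varepsilon^{-9}$. Since $\varepsilon\le\tau^2/J$, the new value of $B$ is at least $J$. All the numbers involved are rationals with a common denominator of $O(b)$ bits, given by the explicit formulas above. This yields the time bound. □

## 4. Dyadic Programs Enforce Sums on Triangles.

The mixed terms of a dyadic program are dictated by the geometry. We now show that they are the mixed terms of a sum of squares, whose zeros satisfy constraints of the following kind.

**Definition 4.1.** A *gadget* is an abstract triangulated polygon with a distinguished directed side, its *base*. Each triangle is declared *tight* or *loose*. Each vertex has a *table* assigning a cost in $\{0,\dots,W\}$ to every integer in $[-K,K]$, where $K,W\ge1$. A *labeling* gives each vertex an integer in $[-K,K]$, so that the labels of each tight triangle sum to 0 and those of each loose triangle sum to 0 or 1. Its *cost* is the sum of the corresponding table entries. The *depth* of the gadget is the height of its dual tree, rooted at the triangle on the base.

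A *system* consists of three gadgets. A labeling of the system consists of labelings of the gadgets whose bases carry $(a_1,a_2)$, $(a_2,a_3)$, and $(a_1,a_3)$, respectively, for some $a_1,a_2,a_3$. The *value* of the system is the least total cost of a labeling.

The all-zero labeling shows that the value is always defined. In the next lemma, each site $X$ has a real variable $z_X$, and we write $z_p$ for $z_{X_p}$.

**Lemma 4.1.** *Given a system with $m$ triangles and depth at most $h$, one can construct $O(m)$ sites in $[\frac14,\frac12]$, all multiples of $2^{-h-O(1)}$. They include three pairwise adjacent sites $X_1,X_2,X_3$ and a site for each gadget vertex. Every site $Z$ other than $X_1,X_2,X_3$ has a weight $\lambda_Z>0$ and a linear form*

$$e_Z=z_Z+\alpha z_X+\beta z_Y,$$

*where $X,Y$ are sites created before $Z$, and $\alpha,\beta$ belong to a fixed finite set of positive rationals. Moreover:*

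(i) *the mixed terms of $\sum\lambda_Ze_Z^2$ are exactly $\sum_{X\sim Y}(Y-X)z_Xz_Y$;*

(ii) *for each gadget triangle, the sum of its three variables is one of the forms;*

(iii) *if all the remaining forms, called* auxiliary, *vanish, then the three bases carry $(z_1,z_2)$, $(z_2,z_3)$, and $(z_1,z_3)$.*

**Proof.** We create the sites by successive bisections of $[\frac14,\frac12]$. The adjacent pairs of sites are then exactly the intervals arising in the process. Write $XY$ for an interval with ends $X,Y$ in either order. We say that it has *demand* $\delta$ if its length is $L$ and the squares chosen so far contribute $(1-\delta)Lz_Xz_Y$. We must bring all demands to zero.

To *split* an interval $XY$ of demand $\delta>0$ with parameters $(\alpha,\beta)$, create its midpoint $Z$ and add the square

$$\frac{\delta L}{2\alpha\beta}\,(z_Z+\alpha z_X+\beta z_Y)^2.$$

Its mixed terms are $\delta Lz_Xz_Y$, $(\delta L/\beta)z_Xz_Z$, and $(\delta L/\alpha)z_Zz_Y$. Thus $XY$ now has demand zero, while

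$$XZ\text{ has demand }1-2\delta/\beta,\qquad ZY\text{ has demand }1-2\delta/\alpha.\tag{3}$$

To *close* an interval is to split it with $\alpha=\beta=2\delta$, which leaves no demand.

*Step 1.* Take $X_1=\frac14$, $X_2=\frac5{16}$, $X_3=\frac38$, and $X_4=\frac12$, with the square

$$\tfrac1{10}\bigl(z_4+\tfrac54z_1+\tfrac12z_3\bigr)^2.$$

Then $X_1X_4$ and $X_1X_3$ have demand zero, and $X_4X_3$ has demand $\frac15$. Split $X_4X_3$ with $(\frac45,\frac25)$, creating $X_5$. If both forms vanish, then $z_5=z_1$. By (3), the only intervals with nonzero demand are now $X_1X_2$, $X_2X_3$, and $X_5X_3$. Their demands are $1$, $1$, and $\frac12$.

*Step 2.* Treat each of these three intervals $XY$ as follows. Let $\delta$ be its demand and put $\alpha=2\delta+\frac13$. Split $XY$ with $(\alpha,2\delta)$, creating $Z$. Then $XZ$ has demand zero, and $ZY$ has demand $1/(3\alpha)$. Split $ZY$ with $(1/\alpha,2\delta/\alpha)$, creating $Z'$. The interval $ZZ'$ has demand $1-1/(3\delta)>0$, and we close it. The interval $Z'Y$ has demand $\frac13$. If the forms of $Z$ and $Z'$ vanish, then $z_{Z'}=z_X$.

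*Step 3.* Place the base of the corresponding gadget on $Z'Y$. By (3), splitting an interval of demand $\frac13$ with $(1,1)$ leaves two intervals of demand $\frac13$, and its form is the sum of the three variables. We use one such split for each triangle of the gadget, following the dual tree. Finally, we close the intervals corresponding to the sides of the gadget other than its base. All demands are now zero. □

Giving these squares a large weight turns them into constraints.

**Theorem 4.1.** *Given a system with $m$ triangles and depth at most $h$, and an integer $J\ge1$, put $b=h+\log(mKWJ)$. One can construct a parabolic polygon $P$ with $n=O(m(K+b))$ links and $O(b)$-bit coordinates, and rationals $A$ and $B\ge J$, such that:*

(i) *each labeling $\zeta$ has a triangulation $T_\zeta$ with $\bigl||T_\zeta|-A-B\operatorname{cost}(\zeta)\bigr|\le B/J$;*

(ii) *every other triangulation has length at least $A+B(\mathrm{value}+1)-B/J$.*

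*The construction takes time $nb^{O(1)}$. For given $K$ and $W$, the number $n$ and the triangulations $T_\zeta$ do not depend on the tables. For $J\ge8$, an estimate of $\mathrm M(P)$ determines the value of the system.*

**Proof.** Use the sites of Lemma 4.1. A labeling extends uniquely to all sites so that the auxiliary forms vanish. Each added value is a combination of at most three labels, with coefficients from a fixed finite set of rationals. Hence there is an absolute integer $g$ such that all these values are multiples of $1/g$, and their magnitude is $O(K)$.

Put $g_X=1$ at $X_1$ and at the gadget vertices, which include $X_2$ and $X_3$. Put $g_X=g$ elsewhere, and substitute $z_X=k_X/g_X$. Choose a power of two $R=\Theta(K)$ such that every extended labeling has $|k_X|<R/2$ at every site. Let

$$Q=\sum_{e_Z\text{ loose}}\lambda_Ze_Z(e_Z-1)+\sum_{\text{other }e_Z}\lambda_Ze_Z^2.$$

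For integer $k$, the forms of loose triangles are integers, so every summand is nonnegative. Thus $Q=0$ exactly when the loose forms lie in $\{0,1\}$ and all other forms vanish. Every site occurs in some form, so each $k_X^2$ has a positive coefficient in $Q$.

The gadgets have $m+6$ vertices, so $\Pi=(m+6)W+1$ exceeds the cost of any labeling. Extend each table by the cost $\Pi$ outside $[-K,K]$. The coefficients of $Q$, as a polynomial in $k$, have a common denominator $O(2^h)$. Choose a multiple $\Lambda=2^{O(b)}$ of $g$ such that all coefficients of $\Lambda^2Q$ are integer multiples of $3\Pi$. Define

$$\Phi=\Lambda^2Q+\text{the sum of the table costs}.$$

By Lemma 4.1(i), the mixed terms of $\Phi$ are those of a dyadic program with $\rho_X=\Lambda/g_X$. A site carries at most two tables. The part of $\Phi$ depending on $k_X$ alone therefore has second differences at least $6\Pi-4\Pi\ge2$. So $\Phi$ is a dyadic program, with a bound $U=2^{O(b)}$ that does not depend on the tables.

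At an extended labeling, $\Phi$ equals its cost. At any other vector, either $Q>0$ or a label is out of range, so $\Phi\ge\Pi\ge\mathrm{value}+1$. Theorem 3.1 now gives (i) and (ii). If $J\ge8$ and $\mu$ estimates $\mathrm M(P)$, then $(\mu-A)/B$ is within $\frac14$ of the value, which is an integer. □

## 5. A Subquadratic Algorithm Would Speed Up Orthogonal Vectors and Satisfiability.

Tight triangles copy a pair of labels to many places. A loose triangle lets a vertex that knows the first label pass one bit to a vertex that knows the second. This is enough to evaluate inner products.

**Theorem 5.1.** *Let each of the $N\times N$ matrices $E_1,E_2,E_3$ be given in the form*

$$E(i,j)=\sum_{t=1}^d\phi_t(i)\psi_t(j),\qquad\phi_t(i)\in\{0,1\},\quad\psi_t(j)\in\{0,\dots,U\},$$

*where $d\le N$ and $U\le N^{O(1)}$. In time $dN\log^{O(1)}N$, one can construct a parabolic polygon $P$ with $O(dN)$ vertices and $O(\log N)$-bit coordinates such that an estimate of $\mathrm M(P)$ determines*

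$$\min_{i,j,l}\ \bigl(E_1(i,j)+E_2(j,l)+E_3(i,l)\bigr).$$

**Proof.** We build one gadget for each matrix, with $K=4N$ and $W=3dU+1$. To *forbid* a label means to give it cost $W$. Unspecified costs are zero. At the two base vertices, forbid all labels except $2,4,\dots,2N$. Write the base labels as $2i$ and $2j$.

Begin with a polygon of $O(d)$ tight triangles that has depth $O(1+\log d)$ and at least $d$ sides besides the base. Its vertices have a proper 3-coloring, and the three color classes are forced to carry $2i$, $2j$, and $-2i-2j$. Choose $d$ sides other than the base. By attaching one more tight triangle where necessary, we may assume that each chosen side has its ends in the classes of $2j$ and $-2i-2j$.

On the $t$th chosen side, let $O_t$ be the end labeled $-2i-2j$. Attach a loose triangle to this side, with new vertex $Y_t$. Its label is $2i+s$ for some $s\in\{0,1\}$. This label determines both $i$ and $s$, so the table of $Y_t$ can forbid $s\ne\phi_t(i)$.

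Next attach a tight triangle to $O_tY_t$. Its new vertex has label $2j-s$, which determines both $j$ and $s$. Give this label the cost $s\psi_t(j)$.

For each pair $i,j$, exactly one labeling avoids the forbidden labels, and it costs $E(i,j)$. A forbidden label costs more than any sum of three matrix entries. Thus the value of the system is the required minimum. Apply Theorem 4.1 with $J=8$. □

**Corollary 5.1.** *Suppose that $\mathrm M(P)$ can be estimated in time $O(n^c)$, where $c>1$, for parabolic polygons with $O(\log n)$-bit coordinates. Then:*

(i) *OV can be solved in time $N^cd^{O(1)}$;*

(ii) *for fixed $p$, a clique of size $3p$ in a $\nu$-vertex graph can be detected in time $O(\nu^{c(p+1)})$.*

*In particular, the OV hypothesis implies $c\ge2$.*

**Proof.** For (i), exhaustive search takes time $d^{O(1)}$ if $d>N$. Otherwise, let $E_1$ be the matrix of inner products, and let $E_2=E_3=0$.

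For (ii), we use the grouping of Nešetřil and Poljak [19], as in the lower bound for parsing in [1]. List the $p$-cliques, and reject if there are none. Repeat entries to obtain $N=\nu^p$ indices. For each graph vertex $t$, let $\phi_t(i)=1$ if $t$ belongs to clique $i$. Let $\psi_t(j)=1$ unless $t$ is adjacent to every vertex of clique $j$. All other values are zero. With this matrix used three times, the minimum is zero exactly when there is a $3p$-clique. □

These polygons have $\mathrm M(P)\le n^{O(1)}$, so a $(1+\varepsilon)$-approximation with $\varepsilon=n^{-O(1)}$ gives an estimate. Under the OV hypothesis, no approximation scheme can therefore run in time $n^c\log^{O(1)}(1/\varepsilon)$ with $c<2$.

A sequence of loose triangles passes information back and forth, which lets us evaluate arbitrary formulas. The idea of basing quadratic lower bounds on formulas and branching programs comes from [3] and [2].

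**Theorem 5.2.** *Suppose that $\mathrm M(P)$ can be estimated in time $n^cb^{O(1)}$, where $c\ge1$, for parabolic polygons with $b$-bit coordinates. Then the satisfiability of formulas over $\wedge,\vee,\neg$ with $\nu$ variables and size $s$ can be decided in time $2^{c\nu/2}s^{O(1)}$.*

**Proof.** Move the negations to the leaves and divide the variables into two halves. Let $i$ and $j$, ranging from 1 to $N=2^{\lceil\nu/2\rceil}$, enumerate the assignments to the halves.

A *walk* is an integer sequence $0=y_0,y_1,\dots,y_L$ that falls by 0 or 1 at each odd step and rises by 0 or 1 at each even step. A *maze* of even length $L$ and height $w$ prescribes a set of allowed values in $\{0,\dots,w\}$ for each $y_t$ with $t\ge1$. This set may depend on $i$ when $t$ is even and on $j$ when $t$ is odd. The last set is contained in $\{0\}$. For each subformula we construct a maze that admits a walk exactly when $(i,j)$ satisfies the subformula.

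*Case 1. A literal.* Take length 2 and allow only the value 0. At the step belonging to the literal's half of the variables, allow nothing if the literal is false.

*Case 2. A conjunction.* Concatenate the two mazes.

*Case 3. A disjunction.* Extend the shorter maze by steps allowing only 0, until the lengths agree. Let $w$ be the height of the first maze. Shift the second maze up by $w'=w+2$, and take the union of the allowed sets at each step. The value $w+1$ is never allowed here, so a walk cannot pass from one maze to the other. Before this part, insert $2w'$ steps allowing $\{0,\dots,w'\}$, except that the last allows only $\{0,w'\}$. After it, insert $2w'$ such steps, except that the last allows only 0. A walk can reach either entrance, and can return to 0 from either exit.

The final maze has height $O(s)$ and length $L=O(s^2)$. To turn it into a gadget, put $D=2L+1$, $K=2DN$, and $W=1$. Allow only the labels $Di$ and $Dj$, with $1\le i,j\le N$, on the base. Attach a tight triangle to the base, whose new vertex $O$ is labeled $-Di-Dj$. Let $Y_0$ be the base vertex labeled $Di$, and attach a fan of loose triangles $OY_{t-1}Y_t$ for $t=1,\dots,L$.

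Write the label of $Y_t$ as $Di+y_t$ for even $t$ and as $Dj-y_t$ for odd $t$. The loose constraints say exactly that $(y_t)$ is a walk. Since $|y_t|\le L$, the label determines $y_t$ together with $i$ or $j$, respectively. The table of $Y_t$ can therefore forbid the values excluded by the maze.

Let each of the other two gadgets be one tight triangle with zero tables. The system has value zero exactly when the formula is satisfiable. Theorem 4.1 gives a polygon with $Ns^{O(1)}$ vertices and $O(s^2+\nu)$-bit coordinates. We may assume $\nu\le s$, and the time bound follows. □

## 6. The Cubic Dynamic Program Is Optimal Among $(\min,+)$-Circuits.

A *parse tree* of a circuit is obtained by unfolding the circuit from its output, keeping one operand of each minimum and both operands of each addition. Its *value* is the sum of its leaves. The output of the circuit is the least value of a parse tree.

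We use the classical device of exchanging subtrees of two parse trees [10]. For independent inputs, it would be enough to observe that the exchange produces something other than a triangulation. Here we must show that the result is actually shorter than $\mathrm M(P)$ on some convex polygon.

Fix a large $n$, and put $N=\lfloor\gamma n\rfloor$ for a small absolute constant $\gamma>0$. Consider systems in which each gadget is one tight triangle, with $K=2N$, $W=1$, and $J=100n$. With $\tau$ chosen to satisfy (1) for this $n$, the construction uses $O(N+\log n)\le n$ links. We reach exactly $n$ links by further bisecting frame cells inside $[\frac34,1]$. Each new link fits only one size, so conclusions (i) and (ii) of Theorem 4.1 still hold, with the same proof. In this section we use the polygons before scaling.

Each triple $a\in\{1,\dots,N\}^3$ determines a labeling, and hence a triangulation $T_a$ that does not depend on the tables. The vertices selected at $X_1,X_2,X_3$ are joined by three diagonals of $T_a$, which we call *marked*. The following lemma shows that any two of these triangulations can be tied for the optimum.

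**Lemma 6.1.** *Each $T_a$ is the unique MWT of some convex polygon. Furthermore, suppose $a_p\ne a'_p$, let $v$ be the vertex that $T_a$ selects at $X_p$, and put $F=|T_a|-|T_{a'}|$. There are a convex polygon $P^*$ and a vertex $w\ne v$ such that:*

(i) *the MWTs of $P^*$ are exactly $T_a$ and $T_{a'}$;*

(ii) *neither triangulation joins $w$ to $v$;*

(iii) *the gradient of $F$ with respect to $w$ is nonzero at $P^*$.*

**Proof.** Given $a$ and $a'$, possibly equal, let each table assign cost 0 to the labels that its vertex receives under $a$ or $a'$. All other labels cost 1.

These are the only labelings of cost zero. Indeed, any other one would have base labels $a_i\ne a'_i$ and $a'_j\ne a_j$ at two different positions $i,j$. Their sum $a_i+a'_j$ differs from both $a_i+a_j$ and $a'_i+a'_j$, so the third vertex of the corresponding gadget would cost 1.

By Theorem 4.1, we obtain a polygon on which $|F|\le2B/J$, and on which all other triangulations are longer than both $T_a$ and $T_{a'}$ by at least $B-2B/J$. Taking $a=a'$ proves the first assertion.

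Now suppose $a_p\ne a'_p$. The variable of $X_p$ occurs in a form that vanishes under both labelings. Hence some site $X\ne X_p$ also has different values under the two labelings. Its left group has $\ell$ large links in $T_a$ and $\ell'\ne\ell$ in $T_{a'}$. The choice of $R$ ensures $0<\ell,\ell'<R$.

Let $w$ be the vertex between links $\ell$ and $\ell+1$ of this group. In both triangulations, all diagonals at $w$ stay within the window of $X$. This gives (ii).

The depths of the two links at $w$ differ by one in $T_a$ and are equal in $T_{a'}$. Consequently, the numbers of diagonals leaving $w$ to the left and to the right differ by one in $T_a$ and are equal in $T_{a'}$. Slide $w$ along the parabola at unit horizontal speed. Each incident diagonal changes length at rate $\pm1+O(\varepsilon^2)$, according to its direction. Thus $F$ changes monotonically, at a rate of absolute value $1+O(n\varepsilon^2)\ge\frac12$.

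A slide of at most $4B/J$ therefore makes $F=0$. Since $B\le\varepsilon^2$, the vertex does not reach its neighbors. The length of any triangulation changes by at most $2n\cdot4B/J<B/10$. The resulting polygon $P^*$ satisfies (i) and (iii). □

**Theorem 6.1.** *Every $(\min,+)$-circuit that computes $\mathrm M(P)$ for all convex polygons $P=(v_0,\dots,v_n)$ has $\Omega(n^3)$ addition gates.*

**Proof.** By Lemma 6.1, the output equals $|T_a|$ on a nonempty open set of polygons. There are finitely many parse trees, so one of them has value $|T_a|$ on a nonempty open subset. The distance functions and the constant 1 are linearly independent on such a set, since a mixed derivative with respect to $v_i$ and $v_j$ isolates $|v_iv_j|$. Hence the nonconstant leaves of this parse tree are exactly the diagonals of $T_a$, each occurring once.

Fix such a tree for each $a$. It contains an addition at which two marked diagonals meet, one from each operand, while the third does not lie below it. Assign this gate to $a$. It suffices to show that different triples are assigned different gates.

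Suppose that $a$ and $a'$ are assigned the same gate and that $a_p\ne a'_p$. Take $v,w,F,P^*$ from Lemma 6.1. Let $e,e'$ be the two marked diagonals of $T_a$ at $v$. Neither belongs to $T_{a'}$, because $v$ is not selected in $T_{a'}$ and so has no diagonal leaving its window.

In the tree for $a$, one operand of the common gate has exactly one of $e,e'$ below it. Say that it is $e$. Let $\Psi$ be the value of this operand's subtree in the tree for $a$, minus the value of the same operand's subtree in the tree for $a'$. Up to a constant, $\Psi$ and $F$ are linear combinations of lengths of diagonals in $T_a\cup T_{a'}$. Their coefficients satisfy

$$\Psi_e=1,\qquad\Psi_{e'}=0,\qquad F_e=F_{e'}=1.\tag{4}$$

Exchanging the two subtrees produces parse trees with values $|T_{a'}|+\Psi$ and $|T_a|-\Psi$. Both are at least $\mathrm M(P)$ on every convex polygon. Therefore $\Psi=0$ whenever $T_a$ and $T_{a'}$ are both optimal.

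Near $P^*$, the equation $F=0$ defines a smooth hypersurface on which both triangulations are optimal. On this hypersurface, the gradient of $\Psi$ is consequently a multiple of the gradient of $F$. In particular, their two-dimensional gradients with respect to $v$ have determinant zero. Order the diagonals $f$ of $T_a\cup T_{a'}$ at $v$, and let $\theta_f$ be the direction of $f$ from $v$. The determinant condition reads

$$\sum_{f<f'}(\Psi_fF_{f'}-\Psi_{f'}F_f)\sin(\theta_{f'}-\theta_f)=0.\tag{5}$$

By Lemma 6.1(ii), (iii), and the implicit function theorem, any sufficiently small displacement of the other ends of these diagonals can be compensated by moving $w$, so that $F$ stays zero. Hence (5) holds on an open set of angle vectors. Differentiate it with respect to $\theta_e$ and $\theta_{e'}$. By (4), we obtain

$$\sin(\theta_{e'}-\theta_e)=0.$$

This is impossible, since no three vertices are collinear. Thus the circuit has at least $N^3=\Omega(n^3)$ addition gates. □
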